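\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Fail}{\mathrm{Fail}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Ot}{\tilde{O}}

\title{Not Single Spies:\\ The Cost of Finding the Weakest Trust\\
When Assumptions Imply One Another}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A protocol verifier says whether a set of trust assumptions suffices for a
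security goal. Mittal and Thakkar find the weakest sufficient sets with $N$
verifier calls, where $N$ counts those sets and the minimal attacks together,
provided that every reported attack is minimal. Without that proviso, their
bound for $n$ assumptions is of order $Nn$, which is quadratic when $n$ is
close to $N$. We study verifiers that return only verdicts, and we let the
assumptions imply one another according to any finite partial order. Up to
factors polylogarithmic in $n+N$, we prove three bounds. If a call may contain
one either/or clause, $N^{3/2}$ calls suffice for every order. For some orders
with $n\le N$, that many calls are necessary, whatever yes/no questions are
asked. If every call must be a conjunction, $N^{5/4}(N+n)^{1/2}$ calls suffice
in expectation. This is $N^{7/4}$ for $n\le N$, and we do not know whether it
is optimal. The upper bounds rest on a counting theorem: a finite distributive
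lattice with $n$ join-irreducibles carries at most
$2^{O(N^{3/2}\log^3N\,\log(n+N))}$ monotone predicates that have at most $N$
minimal true and maximal false points in total. All bounds count verifier
calls and place no limit on the computation between them.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\begin{quote}
\emph{When sorrows come, they come not single spies,\\ But in battalions.}\\
\hspace*{\fill}Shakespeare, \emph{Hamlet}, Act~4, Scene~5
\end{quote}

Claudius says this as he counts the troubles that have followed from one
death. Trust assumptions also fail in company. A leaked master key exposes
the keys derived from it, and a key that leaks before a session cannot stay
secret until the session ends. The threat models used in practice are
therefore built from assumptions that imply one another
\cite{basincremers,girol,cheval}, and analysts run a verifier over many such
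models to learn what a protocol needs.

Rowe, Guttman, and Liskov asked for the weakest assumptions under which a
protocol meets a goal \cite{rowe}. Mittal and Thakkar answered the question
for a finite set of $n$ candidate assumptions \cite{mt}. They call a set of
assumptions a \emph{trust} and show that the weakest sufficient trusts and the
minimal attacks determine each other. Let $N$ be the combined size of the two
families. Their loop finds both with $N$ goal queries if the verifier always
reports a minimal attack. CPSA does not always do so, and it exceeds the bound
on eight of their thirteen CPSA goals. Their general bound charges up to $n$
further calls for each minimal attack \cite[Theorem~8.6]{mt}. The same factor
appears in Gainanov's algorithm for identifying a monotone Boolean function
\cite{gainanov}.

Mittal and Thakkar choose their candidates so that none implies another
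across all protocols \cite[Lemma~4.2]{mt}, and thereby avoid partial orders.
Under a partial order, the trusts form an arbitrary finite distributive
lattice. The bound of order $Nn$ carries over, and we know of no published
bound for this setting that is subquadratic when $n$ is close to $N$. This
paper asks how many calls are needed there.

\paragraph{The answer.}
Write $\Ot$ to hide factors polylogarithmic in $n+N$. Suppose that the
verifier returns only a verdict, and that it accepts hypotheses of the form
``all of these assumptions, and at least one of those''. Then $\Ot(N^{3/2})$
calls find every weakest trust and every minimal attack, whatever the order of
implication. For some orders with $n\le N$, every algorithm that sees the
protocol only through yes/no questions needs $\Omega(N^{3/2})$ of them. Thus,
the worst-case exponent of $N$ is $3/2$. If the verifier accepts only
conjunctions, $\Ot(N^{5/4}(N+n)^{1/2})$ calls suffice in expectation. For
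$n\le N$, this places the exponent between $3/2$ and $7/4$, and we have not
closed that gap.

\paragraph{Why the exponent is $3/2$.}
Consider the assumptions one at a time. Each new assumption stops some of the
known attacks and leaves the others standing, and the cost lies in learning
which. We show that this is hard to describe only when the assumption
separates attacks that were similar until then. Roughly, $k$ unpredictable
bits require $k^2$ similar pairs to be separated. Separated attacks never
become more similar again, and there are only $N^2$ pairs. Spread over $N$
steps, this allows $\sqrt N$ bits per step. The points and lines of a finite
plane use up the pairs at just this rate.

\paragraph{What is new.}
The outer loop is the familiar one \cite{reiter,gunopulos,mt}. Prediction by
majority vote is the halving algorithm \cite{angluin,littlestone}, and binary
search along a chain of undecided sets is used in \cite{bendik}. Finite planes
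are the standard source of dense graphs without 4-cycles. To our knowledge,
the counting theorem, its proof through a distance between attacks, and the
three query bounds are new. Section~\ref{sec:related} compares them with
earlier work.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{A lower bound} (Section~\ref{sec:lower}). There are orders of
  height two with $n\le N$, realised by Dolev--Yao protocols, that force
  $\Omega(N^{3/2})$ yes/no questions.
\item \emph{A counting theorem} (Section~\ref{sec:count}). Every finite order
  admits at most $2^{\Ot(N^{3/2})}$ answers of size at most $N$.
\item \emph{Two computations} (Section~\ref{sec:computing}). A deterministic
  algorithm makes $\Ot(N^{3/2})$ calls, each with at most one either/or
  clause. A randomised algorithm makes $\Ot(N^{5/4}(N+n)^{1/2})$ conjunctive
  calls in expectation. Both are always correct and need not know $N$. Neither
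  is efficient in time.
\end{enumerate}

\section{An Example: Three Keys in Three Modules}
\label{sec:example}

A deployment has three hardware modules, each of which stores a key. Let $b_i$
say that key $i$ is uncompromised, and let $a_i$ say that everything stored in
module $i$ is uncompromised. Then $a_i$ implies $b_i$, so a trust containing
$a_i$ also contains $b_i$. Suppose that the goal can be secured through any
one module, which may also rely on keys held in the other two. For each
module and each of those two keys, the reliance is present or absent. These
six choices give 64 possible answers, and Table~\ref{tab:example} shows one.

\begin{table}[h]
\caption{The answer when each module relies on the key of the next. An attack
is listed as the set of assumptions that would stop it.}
\label{tab:example}
\centering
\begin{tabular}{ll}
\toprule
weakest trusts & minimal attacks\\
\midrule
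$\{a_1,b_1,b_2\}$ & $\{b_1,a_1,a_2\}$\\
$\{a_2,b_2,b_3\}$ & $\{b_2,a_2,a_3\}$\\
$\{a_3,b_3,b_1\}$ & $\{b_3,a_3,a_1\}$\\
 & $\{a_1,a_2,a_3\}$\\
\bottomrule
\end{tabular}
\end{table}

If the six assumptions were independent, the same weakest trusts would have
seven minimal attacks, including the three pairs $\{b_i,b_j\}$. The
implications remove those three, because an adversary who holds two keys has
already defeated two modules. For the same reason, each of the 64 answers has
three weakest trusts and at most four minimal attacks. Thus, implications keep
the answer small while leaving every choice free. Section~\ref{sec:lower}
repeats this on a larger scale.

The example also shows the use of either/or. The complement of the first
attack is the trust $\{a_3,b_2,b_3\}$, which fails. To confirm that the attack
is minimal, we must check that adding $b_1$ suffices and that adding $a_2$
suffices. One verdict on $a_3\wedge b_2\wedge b_3\wedge(b_1\vee a_2)$ checks
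both.

\section{Background: Trusts, Answers, and Queries}
\label{sec:background}

Fix a protocol and a goal. Three modelling assumptions describe everything
that we use about them.

\begin{description}
\item[B1 (Ordered candidates).] \emph{Assume:} the candidate assumptions, or
  \emph{atoms}, form a known partial order $(U,\sqsubseteq)$ with $n\ge1$
  elements, where $u\sqsubseteq v$ means that $v$ implies $u$. \emph{Gives:}
  the sets closed under implication form a distributive lattice, and every
  finite distributive lattice arises in this way \cite{birkhoff}.
  \emph{Costs:} an implication has one premise and one conclusion.
\item[B2 (Monotonicity).] \emph{Assume:} a goal that holds under some
  assumptions holds under more. \emph{Gives:} the weakest sufficient trusts
  determine all the others. \emph{Costs:} none beyond those in \cite{mt}. We
  do not restrict the kind of goal or the message algebra.
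\item[B3 (Verdicts).] \emph{Assume:} every verifier call terminates with a
  correct yes or no, and the protocol is visible only through these calls.
  \emph{Gives:} bounds that do not depend on which attacks a tool reports.
  \emph{Costs:} every call counts as one unit, and other computation is free.
\end{description}

For $S\subseteq U$, let $\up S$ be the set of atoms $v$ with $u\sqsubseteq v$
for some $u\in S$. We write $\up u$ for $\up\{u\}$ and $x+a$ for $x\cup\{a\}$.
We number the atoms $1,\dots,n$ so that $u\sqsubseteq v$ implies $u\le v$.
Minimal and maximal atoms are always taken with respect to $\sqsubseteq$.

\begin{definition}[Trusts and answers]
A \emph{trust} is a subset of $U$ that is closed downwards under
$\sqsubseteq$, and $\TT$ is the set of trusts. An \emph{answer} divides $\TT$
into trusts that \emph{pass} and trusts that \emph{fail}, so that every trust
containing a passing trust passes. For $R\subseteq\TT$, let $\W(R)$ be the set
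of minimal passing members of $R$, and let $\Fail(R)$ be the set of maximal
failing members. We call the members of $\W(\TT)$ the \emph{weakest trusts}
and those of $\Fail(\TT)$ the \emph{maximal failures}. The \emph{size} of the
answer is $|\W(\TT)|+|\Fail(\TT)|$, and $\C_N$ is the set of answers of size
at most $N$.
\end{definition}

In the model of \cite{mt}, a trust fails exactly when it is disjoint from the
set of atoms that stop some attack \cite[Proposition~6.3]{mt}. Such a set is
closed upwards. Hence, the maximal failures are the complements of the minimal
attacks, and the size is the number $N$ of Section~\ref{sec:intro}. We will
often use that $x\cap y$ and $x\setminus\up S$ are trusts whenever $x$ and $y$
are.

\begin{definition}[Queries]
A \emph{plain query} asks whether a trust $x$ passes. An \emph{either/or
query} names a trust $x$ and atoms $b_1,\dots,b_k$ such that each $x+b_i$ is a
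trust, and asks whether all the $x+b_i$ pass.
\end{definition}

An either/or query asks whether the goal holds under the hypothesis
$\bigwedge x\wedge(b_1\vee\dots\vee b_k)$. It is a special case of the
either/or hypotheses of \cite[Section~5]{mt}.

\section{Why Implications Make Trust Costly}
\label{sec:lower}

In the example, two intact modules leave at most one key exposed. A finite
plane has the same property, since two points lie on at most one common line.

\begin{theorem}[Lower bound]
\label{thm:lower}
For every $N\ge9$, there is an order on fewer than $N$ atoms with
$\log_2|\C_N|\ge((N-1)/8)^{3/2}$. On this order, any algorithm that asks yes/no
questions and identifies each answer in $\C_N$ with probability at least $1/2$
asks $\Omega(N^{3/2})$ questions in the worst case. The same bound holds for
the worst-case expected number of questions of an algorithm that is always
correct.
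\end{theorem}

\begin{proof}
Each set of incidences between points and lines gives a different answer, and
all these answers are small.

\emph{The order.} By Bertrand's postulate, there is a prime $q$ with
$(N-1)/8\le q^2\le(N-1)/2$. Let $A$ be the set of $q^2$ points of
$\mathbb F_q^2$, and let $B$ be the set of $q^2$ non-vertical lines. There are
$q^3$ incident pairs $(a,b)$. Put $U=A\cup B$, and let a point imply exactly
the lines on which it does not lie. For a trust $x$, write $X=x\cap A$ and
$Z=B\setminus x$. Every point of $X$ lies on every line of $Z$, so $|X|\le1$
or $|Z|\le1$.

\emph{The answers.} Given a set $\Omega$ of incident pairs, let a trust pass
when it meets $A$ and meets each of the sets
\[
\up b\;\cup\;\{a:(a,b)\in\Omega\},\qquad b\in B.
\]
The complements of these $q^2+1$ sets are failing trusts, and every failing
trust lies in one of them. Hence, there are at most $q^2+1$ maximal failures.

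A trust passes exactly when $X\ne\emptyset$ and each $b\in Z$ has some
$a\in X$ with $(a,b)\in\Omega$. Because $|X|\le1$ or $|Z|\le1$, one point
$a\in X$ then serves for all of $Z$. Thus, the trust contains
$\{a\}\cup\{b:(a,b)\notin\Omega\}$, which is itself a passing trust. Hence,
there are at most $q^2$ weakest trusts, and the size is at most $2q^2+1\le N$.

\emph{The count.} For an incident pair $(a,b)$, the trust with $X=\{a\}$ and
$Z=\{b\}$ passes exactly when $(a,b)\in\Omega$. The $2^{q^3}$ answers are
therefore distinct. Some choice of the algorithm's coins identifies at least
half of them, and $Q$ questions allow at most $2^Q$ outputs, so $Q\ge q^3-1$.
An algorithm that is always correct can be stopped at twice its worst-case
expected cost, and by Markov's inequality it still succeeds with probability
at least $1/2$.
\end{proof}

\begin{remark}[The instances are protocols]
Given any family of sets of keys, the proof of \cite[Theorem~8.6]{mt} builds a
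Dolev--Yao protocol and an agreement goal that holds exactly when each set
contains a key assumed uncompromised. Take a key $k_u$ for each atom $u$, and
let $u$ assert that $k_v$ is uncompromised for all $v\sqsubseteq u$. The
implications between these assertions are those of $\sqsubseteq$. Applied to
the $q^2+1$ sets above, the construction realises the answer for any $\Omega$.
\end{remark}

\begin{remark}[Arbitrary constraints are quadratic]
\label{rem:quadratic}
Take $|A|=|B|=q$, declare every pair incident, and admit only those subsets of
$A\cup B$ with $|X|\le1$ or $|Z|\le1$. The same proof gives $2^{q^2}$ answers
of size at most $2q+1$. Thus, the next section must use the closure properties
that B1 provides.
\end{remark}

\section{How Many Answers There Are}
\label{sec:count}

No order admits substantially more answers than the plane does.

\begin{theorem}[Counting]
\label{thm:count}
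For every partial order on $n$ atoms and every $N\ge2$,
\[
\log_2|\C_N|\;=\;O\bigl(N^{3/2}\log^3N\,\log(n+N)\bigr),
\]
where the implied constant is absolute.
\end{theorem}

We prove this by giving each answer a short description, from which a reader
who knows the order and $N$ can reconstruct it. Throughout the section, fix an
answer of size at most $N$ and put $K=\lceil\sqrt N\,\rceil$. A \emph{symbol}
is an integer between $0$ and $n+N$ or one of a constant number of punctuation
marks.

\subsection{Splitting on One Atom}

A set $R\subseteq\TT$ is \emph{convex} if it contains every trust lying
between two of its members. An \emph{$a$-region} is a convex set whose members
agree on all atoms greater than $a$. Thus, $\TT$ is an $n$-region, and a
nonempty $0$-region consists of one trust. For an $a$-region $R$ with $a\ge1$,
define
\begin{align*}
R_0&=\{x\in R: a\notin x\},\\
E&=\{F\in\Fail(R_0): F+a\in R\},\\
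M&=\{F\in E: F+a\text{ passes}\}.
\end{align*}
We call the members of $M$ \emph{marked}. For $F\in\Fail(R_0)$, put
$\hat F=F+a$ if $F\in E\setminus M$, and $\hat F=F$ otherwise. Let $R_1$
consist of the members of $R$ that contain no member of $\W(R_0)$ and lie in
no $\hat F$.

\begin{lemma}[Splitting]
\label{lem:split}
The sets $R_0$ and $R_1$ are $(a-1)$-regions, the map $F\mapsto\hat F$ is
injective, and the following unions are disjoint:
\[
\W(R)=\W(R_0)\cup\W(R_1),\qquad
\Fail(R)=\{\hat F:F\in\Fail(R_0)\}\cup\Fail(R_1).
\]
\end{lemma}

\begin{proof}
The extreme members of $R_0$ give extreme members of $R$, and $R_1$ is what
they leave undecided.

\emph{The regions.} Removing a set closed upwards or downwards preserves
convexity, so $R_0$ and $R_1$ are convex. Every member of $R_0$ contains a
member of $\W(R_0)$ or lies in a member of $\Fail(R_0)$. Hence, every member
of $R_1$ contains $a$, and both sets are $(a-1)$-regions.

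\emph{The part from $R_0$.} Since $R_0$ is closed downwards in $R$, we have
$\W(R_0)\subseteq\W(R)$. Let $F\in\Fail(R_0)$, and let $G\supseteq F$ be a
failing member of $R$. The trust $F$ omits $a$ and therefore omits $\up a$. As
$G$ agrees with $F$ on atoms greater than $a$, the set $G\setminus\{a\}$
equals the trust $G\setminus\up a$. It fails and lies between $F$ and $G$, so
it belongs to $R_0$ and equals $F$. Thus, $G$ is $F$ or $F+a$, which shows
that $\hat F\in\Fail(R)$. Injectivity follows from $F=\hat F\setminus\{a\}$.

\emph{The rest.} A member of $\W(R)\setminus\W(R_0)$ contains no member of
$\W(R_0)$, by minimality, and lies in no $\hat F$, because it passes. Hence,
it belongs to $\W(R_1)$. Conversely, a passing member of $R$ contained in a
member of $R_1$ belongs to $R_1$, so $\W(R_1)\subseteq\W(R)$. Reversing the
inclusions and exchanging passing with failing gives the same two facts for
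$\Fail$. The unions are disjoint by the definition of $R_1$.
\end{proof}

The \emph{splitting tree} has root $(\TT,n)$. A node $(R,a)$ with $a\ge1$ has
the children $(R_0,a-1)$ and $(R_1,a-1)$, with empty regions omitted. By
Lemma~\ref{lem:split}, the leaves below $(R,a)$ correspond one to one with the
members of $\W(R)\cup\Fail(R)$. In particular, the tree has at most $N$
leaves. At a given node, let $m$ and $d$ be the numbers of leaves on the sides
of $R_0$ and $R_1$. As in any binary tree with at most $N$ leaves,
\begin{equation}
\label{eq:smaller}
\sum_{\text{nodes}}\min(m,d)\;\le\;N\log_2N,
\end{equation}
because a leaf can lie on the smaller side of at most $\log_2N$ ancestors.

For $F\in M$, let $\tau(F)$ be the number of members of $\W(R)$ contained in
$F+a$. There is at least one. Each contains $a$, since $F$ fails, and so
belongs to $\W(R_1)$. Hence, $1\le\tau(F)\le d$. It follows that a node with
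$M\ne\emptyset$ has two children, and there are fewer than $N$ such nodes.

\subsection{The Distance Between Failures}

For distinct $F,G\in\Fail(R)$, let $\delta(F,G)\ge1$ be the number of minimal
atoms of $F\setminus G$. This distance is not symmetric. The \emph{separation}
at a node is
\[
D\;=\;\sum_{F\in E\setminus M}\ \sum_{G\in M}\frac1{\delta(F,G)}.
\]
It is large when the atom $a$ divides many pairs that were close.

\begin{lemma}[Total separation]
\label{lem:separation}
The sum of $D$ over all nodes is at most $N^2(1+\ln N)$.
\end{lemma}

\begin{proof}
The distance of a pair never falls as we move towards the root, and it rises
whenever the pair is counted.

Let $F,G\in\Fail(R_0)$ be distinct. The atoms of $F\setminus G$ are less than
$a$, so none lies in $\up a$. The set $\hat F\setminus\hat G$ is either
$F\setminus G$ or $(F\setminus G)+a$. Hence, the minimal atoms of
$F\setminus G$ stay minimal, and $\delta(\hat F,\hat G)\ge\delta(F,G)$. If
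$F\in E\setminus M$ and $G\in M$, then $a\in\hat F\setminus\hat G$. It is
minimal there, because $G+a$ is a trust, so the inequality is strict. Members
of $\Fail(R_1)$ pass to $\Fail(R)$ unchanged.

Fix an ordered pair of failing leaves. It contributes to $D$ only at common
ancestors with $M\ne\emptyset$, and its distances at these nodes are distinct
positive integers. Its total contribution is therefore at most
$1+\frac12+\dots+\frac1N$. There are at most $N^2$ pairs.
\end{proof}

\subsection{Describing One Minimal Passing Trust}

Fix a node $(R,a)$. For $t\ge1$ and $F\in E$, define the \emph{neighbours} of
$F$ at scale $t$ by
\[
\Gamma_t(F)=\{G\in E\setminus\{F\}:\delta(F,G)<2t\}.
\]
A reader who knows $R$ and $\Fail(R_0)$ can compute these sets without knowing
$M$. The next lemma is the central step. It says that a marked failure with
few marked neighbours almost reveals the trusts that caused its mark.

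\begin{lemma}[Description of a trust]
\label{lem:trust}
Let $F\in M$ satisfy $\tau(F)<2t$, and let $T\in\W(R)$ be contained in $F+a$.
Given the node $(R,a)$, the set $\Fail(R_0)$, $F$, and $t$, the trust $T$ can
be recovered from three lists of atoms of total length at most
$2d+|\Gamma_t(F)\cap M|$.
\end{lemma}

\begin{proof}
We cut $F+a$ down until $T$ is the only member of $\W(R)$ inside it, guess $T$
from the neighbours of $F$, and list the errors of the guess.

\emph{Isolating $T$.} For each other $T'\in\W(R)$ contained in $F+a$, choose
an atom of $T'\setminus T$. The chosen atoms form the first list $S$, and
$|S|<d$. Put $x=(F+a)\setminus\up S$. Since $T$ is closed downwards and misses
$S$, we have $T\subseteq x\subseteq F+a$. Hence, $x\in R$, and $T$ is the only
member of $\W(R)$ contained in $x$.

\emph{The guess.} For $j\in x$, put $x_j=x\setminus\up j$. Say that a trust
$G$ \emph{exposes} $j$ if $x_j\subseteq G$ and $j\notin G$. In that case, $j$
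is the unique minimal atom of $x\setminus G$, so a trust exposes at most one
atom. The reader can compute
\[
L=\{j\in x:\ x_j\notin R,\text{ or }G+a\text{ exposes }j
\text{ for some }G\in\Gamma_t(F)\}.
\]

\emph{Few atoms of $L$ lie outside $T$.} Let $j\in L\setminus T$. Then
$T\subseteq x_j\subseteq x$, so $x_j\in R$. Therefore, $G+a$ exposes $j$ for
some $G\in\Gamma_t(F)$. This $G+a$ contains $T$, so $G$ is marked. Different
atoms give different $G$, and hence $|L\setminus T|\le|\Gamma_t(F)\cap M|$. The
second list is $L\setminus T$.

\emph{Few maximal atoms of $T$ lie outside $L$.} Let $j\ne a$ be a maximal
atom of $T$ with $j\notin L$. Then $x_j\in R$. It contains no member of
$\W(R)$, so it fails. Let $y$ be maximal among the failing trusts with
$x_j\subseteq y\subseteq F+a$. By convexity $y\in R$, so some $G'\in\Fail(R)$
contains $y$. The maximality of $y$ gives $G'\cap(F+a)=y$. Since $j$ is
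maximal in $T$, we have $T\setminus\{j\}\subseteq x_j\subseteq G'$. As $G'$
fails, it omits $j$. Thus, $G'$ exposes $j$.

Suppose that $G'=\hat G$ for some $G\in\Fail(R_0)$. Since
$a\in T\setminus\{j\}\subseteq G'$, we have $G\in E\setminus M$ and $G'=G+a$.
In particular, $G\ne F$ and $F\setminus G=(F+a)\setminus y$. For each minimal
atom $u$ of this set, $y+u$ is a trust between $y$ and $F+a$. It belongs to
$R$, and it passes by the maximality of $y$. Hence, it contains some
$T_u\in\W(R)$, and $T_u\setminus y=\{u\}$ because $y$ fails. The $T_u$ are
distinct and lie in $F+a$, so $\delta(F,G)\le\tau(F)<2t$. Then
$G\in\Gamma_t(F)$ and $j\in L$, a contradiction.

By Lemma~\ref{lem:split}, therefore, $G'\in\Fail(R_1)$, and different atoms
$j$ give different $G'$. Allowing for $j=a$, at most $|\Fail(R_1)|+1$ maximal
atoms of $T$ lie outside $L$. This number is at most $d$, because
$T\in\W(R_1)$. These atoms form the third list.

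\emph{Recovery.} The first two lists determine $L\cap T$. Together with the
third, this is a subset of $T$ containing all its maximal atoms. Its downward
closure is $T$.
\end{proof}

\subsection{Describing the Marks}

Lemma~\ref{lem:trust} handles the marked failures that have few marked
neighbours. The others can be recognised from a small sample.

\begin{lemma}[Description of the marks]
\label{lem:marks}
Suppose that $1\le d\le K$. Given the node $(R,a)$ and the set $\Fail(R_0)$,
the set $M$ can be described with $O\bigl((dK+D/K)\log^2N\bigr)$ symbols.
\end{lemma}

\begin{proof}
For each scale $t=1,2,4,\dots$ up to $d$, we describe two subsets of $M$ that
together contain every $F\in M$ with $t\le\tau(F)<2t$. The union over all
scales is $M$. Call $F\in M$ \emph{crowded} at scale $t$ if
$|\Gamma_t(F)\cap M|\ge tK$, and let $C$ be the set of crowded members. A
member of $E$ takes one symbol to name.

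\emph{Crowded members.} Form $Z$ by taking each member of $M$ independently
with probability $p=\min\{1,(\ln N)/(tK)\}$, and put
$Y=\{F\in E:\Gamma_t(F)\cap Z\ne\emptyset\}$. Since $N\le K^2$,
\begin{align*}
\mathbb E\,|Z|&\le pN\le K\ln N,\\
\mathbb E\,|Y\setminus M|&\le p\sum_{F\in E\setminus M}|\Gamma_t(F)\cap M|
  \le 2tpD\le 2(D/K)\ln N,\\
\mathbb E\,|C\setminus Y|&\le N(1-p)^{tK}\le1.
\end{align*}
The middle line uses that each pair counted in the sum adds more than $1/(2t)$
to $D$. Fix a $Z$ for which the sum of the three sizes is at most its
expectation, and list $Z$, $Y\setminus M$, and $C\setminus Y$. The reader
computes $Y$ from $Z$ and obtains $(Y\cap M)\cup C$.

\emph{Other members.} Consider the uncrowded $F\in M$ with $t\le\tau(F)<2t$.
Say that $T\in\W(R_1)$ \emph{covers} $F$ if $T\subseteq F+a$. Each such $F$ is
covered by at least $t$ of the at most $d$ members of $\W(R_1)$. Hence, in any
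set of them, one $T$ covers a fraction of at least $t/d$. Choosing greedily,
at most $(d/t)(1+\ln N)$ trusts cover them all.

For each chosen $T$, name one such $F$ that it covers, and describe $T$ by
Lemma~\ref{lem:trust}. This takes $2d+tK+O(1)=O(tK)$ symbols per trust, and
$O(dK\log N)$ in all. The reader obtains the members of $E$ covered by the
chosen trusts, and all of these are marked.

\emph{Total.} Each of the $O(\log N)$ scales takes $O((dK+D/K)\log N)$
symbols.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The reader rebuilds the splitting tree depth first. At a node, the reader
recovers $\W(R_0)$ and $\Fail(R_0)$ recursively, reads $M$, computes $R_1$, and
recurses on $R_1$. Lemma~\ref{lem:split} then gives $\W(R)$ and $\Fail(R)$. At
the root, these determine the answer.

We supply one symbol for the verdict at each leaf. We also name the nodes with
$M\ne\emptyset$, each by its atom $a$ and the number of leaves visited before
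it. This takes $O(N)$ symbols. It remains to describe $M$ at those nodes.

If $d\le\min(m,K)$, we use Lemma~\ref{lem:marks}. By \eqref{eq:smaller} and
Lemma~\ref{lem:separation}, these nodes take
\[
O\bigl((KN\log N+N^2(\log N)/K)\log^2N\bigr)=O(N^{3/2}\log^3N)
\]
symbols in all. Otherwise, we list $M$, which has at most $m$ members. Either
$d>m$, or $K<d\le m$ and so $m\le N\le Kd$. In both cases
$m\le K\min(m,d)$, and \eqref{eq:smaller} bounds the total by $KN\log_2N$.

Thus, each answer in $\C_N$ is determined by $O(N^{3/2}\log^3N)$ symbols from
an alphabet of size $O(n+N)$.
\end{proof}

\section{Computing the Weakest Trust}
\label{sec:computing}

Because there are few answers, verdicts can be predicted with few mistakes.
This section turns the predictions into algorithms. From here on, $N$ is the
size of the true answer, which the algorithms do not know.

\subsection{The Loop and the Predictor}

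Both algorithms follow Algorithm~\ref{alg:loop} and differ only in how they
carry out line~7. Call a trust \emph{settled} if it contains a weakest trust
found so far or lies in a maximal failure found so far. The \emph{value} of a
trust $x$ is $\sum_{a\in x}2^a$.

\begin{algorithm}[h]
\caption{The outer loop.}
\label{alg:loop}
\begin{algorithmic}[1]
\While{some trust is unsettled}
  \State let $x$ be the unsettled trust of least value
  \State query $x$
  \If{$x$ passes}
    \State record $x$ as a weakest trust
  \Else
    \State raise $x$ to a maximal failure and record it
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}[The loop]
\label{lem:loop}
Algorithm~\ref{alg:loop} runs for exactly $N$ rounds, chooses a different $x$
in each, and records $\W(\TT)$ and $\Fail(\TT)$.
\end{lemma}

\begin{proof}
Each round records one new member of the two families. A trust properly
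contained in $x$ has smaller value, so it is settled. It cannot contain a
recorded weakest trust, since $x$ does not, and hence it fails. Thus, a
passing $x$ is a weakest trust. In either branch, the recorded trust settles
$x$ and so is new. A weakest trust or maximal failure becomes settled only by
being recorded.
\end{proof}

Give each answer of size $k$ the weight $1/(k^2|\C_k|)$. The total weight is
less than $2$. At any moment, consider the answers consistent with all
verdicts received. We \emph{predict} that a trust passes if it passes in
answers carrying more than half of their weight, and otherwise that it fails.
Predictions agree with known verdicts. A \emph{mistake} is a stretch of the
computation whose verdicts refute a prediction in force at its start.

\begin{lemma}[Few mistakes]
\label{lem:mistakes}
A computation contains at most $h=\log_2(2N^2|\C_N|)$ non-overlapping
mistakes, and $h=\Ot(N^{3/2})$.
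\end{lemma}

\begin{proof}
Each mistake at least halves the weight of the consistent answers. That weight
starts below $2$ and always includes the true answer, which has weight
$1/(N^2|\C_N|)$. Theorem~\ref{thm:count} bounds $h$.
\end{proof}

\subsection{With Either/Or Queries}

\begin{theorem}[Cost with either/or queries]
\label{thm:eitheror}
Under B1--B3, a deterministic algorithm finds all weakest trusts and all
maximal failures with at most
\[
3N+(2+\lceil\log_2n\rceil)\,h\;=\;\Ot(N^{3/2})
\]
plain and either/or queries.
\end{theorem}

\begin{proof}
We guess a maximal failure and check it with two calls. A wrong guess is a
mistake.

To raise $x$, choose $F\supseteq x$ maximal among the trusts predicted to
fail. There is one, because $x$ is known to fail. Let $b_1,\dots,b_k$ be the
minimal atoms of $U\setminus F$. Each $F+b_i$ is a trust predicted to pass,
and every trust properly containing $F$ contains one of them.

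Query $F$. If it passes, the attempt is a mistake. If it fails, ask the
either/or query for $F$ and $b_1,\dots,b_k$, taking the verdict to be yes when
$k=0$. A positive verdict shows that $F$ is a maximal failure. After a
negative verdict, binary search with $\lceil\log_2n\rceil$ either/or queries
finds a failing $F+b_i$, and again the attempt is a mistake. After a mistake,
we try again with the new predictions.

Line~3 makes $N$ calls. There are at most $N$ successful attempts, with at
most two calls each. By Lemma~\ref{lem:mistakes}, there are at most $h$
unsuccessful ones.
\end{proof}

By Theorem~\ref{thm:lower}, the exponent $3/2$ cannot be lowered. The
algorithm also adapts to the order at hand. Any deterministic algorithm needs
$\log_2|\C_N|$ calls on some answer in $\C_N$, and ours makes
$\Ot(N+\log|\C_N|)$.

\subsection{With Plain Queries}

Without either/or, the trusts $F+b_i$ must be shown to pass in some other way.
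We keep a stock of small passing trusts, each of which can serve many maximal
failures.

\begin{theorem}[Cost with plain queries]
\label{thm:plain}
Under B1--B3, a randomised algorithm always finds all weakest trusts and all
maximal failures, and it makes $\Ot(N^{5/4}(N+n)^{1/2})$ plain queries in
expectation. For $n\le N$, this is $\Ot(N^{7/4})$.
\end{theorem}

\begin{proof}
When the stock fails to account for a passing trust, we shrink a stored trust
or add a new one. Random tests ensure that stored trusts can shrink only a few
times. Fix an integer $r\ge1$, to be chosen at the end. The \emph{stock}
consists of the recorded weakest trusts and of further passing trusts, called
\emph{representatives}.

\emph{Raising $x$.} Scan the atoms outside $x$ in increasing order, keeping a
failing trust $F$ that starts as $x$. Without making queries, form the chain
$F=F_0\subset\dots\subset F_k$ by adding each unscanned atom in turn whenever
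the result is a trust containing no member of the stock. Find its first
passing member by binary search, with $\lceil\log_2(n+1)\rceil$ calls. If
there is none, return $F_k$. Otherwise, call that member $y=F_{i-1}+a$ a
\emph{miss}. Put $F=F_{i-1}$, process the miss as described below, and resume
the scan after $a$.

The returned trust $F^*$ fails. Suppose that $b\notin F^*$ and $F^*+b$ is a
trust. When $b$ was scanned, the current trust agreed with $F^*$ on atoms less
than $b$, so adding $b$ gave a trust. That trust contained a member of the
stock or was a miss. Hence, $F^*+b$ passes, and $F^*$ is a maximal failure.

\emph{Cells.} The \emph{cell} of the miss is $c=y\cap\{a,\dots,n\}$. It
determines $a$, which is its least number. Let $m_c$ count the failing trusts
chosen at line~2 whose intersection with $\{a,\dots,n\}$ is
$c\setminus\{a\}$. Let $d_c$ count the weakest trusts whose intersection with
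$\{a,\dots,n\}$ is $c$. Arrange the $N$ trusts chosen at line~2 in a binary
tree by reading their atoms from $n$ downwards. The trusts counted by $m_c$
and $d_c$ lie on the two sides of one node, and different cells give different
nodes. As in \eqref{eq:smaller},
\begin{equation}
\label{eq:cells}
\sum_c\min(m_c,d_c)\le N\log_2N.
\end{equation}
A miss agrees with $x$ on atoms greater than $a$, so cell $c$ has at most
$m_c$ misses.

Every weakest trust $T\subseteq y$ is counted by $d_c$. Indeed, $a\in T$
because $F_{i-1}$ fails. Moreover, $T$ is not in the stock, so it is unsettled
and its value is at least that of $x$. Its atoms greater than $a$ are among
those of $x$, so it must contain all of those.

\emph{Processing a miss.} Each cell has its own representatives. If the cell
of $y$ already has $r$ of them, do nothing. Otherwise, proceed as follows.
\begin{enumerate}
\item If $P\cap y$ is predicted to pass for some representative $P$ of the
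  cell, query one such $P\cap y$. If it passes, replace $P$ by $P\cap y$ and
  stop.
\item Query $P\cap y$ for every representative $P$ of the cell. If any passes,
  replace one such $P$ by $P\cap y$ and stop.
\item Repeat the following \emph{trial}. Choose $P\subseteq y$ minimal among
  the trusts predicted to pass, and query it. Draw $r\lceil\ln(2n)\rceil$
  atoms independently and uniformly, and query $P\setminus\up u$ for each
  drawn $u\in P$. If $P$ passes and all the others fail, accept $P$ as a new
  representative and stop.
\end{enumerate}
The choice in step~3 is possible because $y$ is known to pass.

\emph{Few representatives.} Two representatives of one cell have a failing
intersection. This holds when the later one is accepted, by step~2, and
shrinking preserves it. Therefore, they contain different weakest trusts, each
counted by $d_c$. Each also comes from its own miss. Hence, the cell has at
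most $\min(m_c,d_c)$ representatives, and by \eqref{eq:cells} there are at
most $N\log_2N$ in all.

If step~2 ends in a replacement, then steps~1 and~2 form a mistake: either a
predicted pass failed, or no pass was predicted and one occurred. A rejected
trial is also a mistake. Hence, step~2 runs at most $h+N\log_2N$ times, and
there are at most that many trials. Together they make $\Ot(r(h+N))$ calls.

\emph{Few replacements.} A replacement strictly shrinks $P$, because a miss
contains no member of the stock. Call $u\in P$ \emph{removable} if
$P\setminus\up u$ passes. If a passing trust $P'\subseteq P$ omits $u$, then
$P'\subseteq P\setminus\up u$, so $u$ is removable. Thus, the number of times a
representative is replaced is at most the number of its removable atoms when
it was accepted.

Given the past, a trial whose $P$ has more than $n/r$ removable atoms accepts
with probability at most $(1-1/r)^{r\lceil\ln(2n)\rceil}\le1/n$. Such a $P$ is
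replaced at most $n$ times. The expected number of replacements is therefore
at most $(n/r)N\log_2N+h+N\log_2N$.

\emph{Few other misses.} A cell that reaches $r$ representatives has
$\min(m_c,d_c)\ge r$. By \eqref{eq:cells}, there are at most $(N/r)\log_2N$
such cells, and each has at most $N$ misses. Every miss in another cell ends
in a replacement or a new representative.

\emph{Total.} Outside steps~2 and~3, each round and each miss takes
$O(\log(2n))$ calls. The expected number of calls is therefore
\[
\Ot\bigl(N(N+n)/r+r(h+N)\bigr).
\]
Since $h=\Ot(N^{3/2})$, a power of two $r$ within a factor of two of
$(N+n)^{1/2}N^{-1/4}$ gives the claim. To avoid knowing $N$, run a separate
copy for each $r=2^i$ with $i\ge0$, let copy $i$ make its $j$-th call at time
$j(i+1)^2$, and stop when one copy finishes. Fewer than $2s$ calls are made by
time $s$, and the right copy has $i=O(\log(n+N))$.
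\end{proof}

\section{Scope and Limitations}
\label{sec:limits}

\subsection{Plain Queries}

The matching bounds require either/or queries. A tool that takes first-order
properties as input can receive such a query as one property, although proving
it may take longer. A tool that accepts only conjunctive hypotheses needs one
run per disjunct \cite[Section~10.2]{mt}. For such a tool,
Theorem~\ref{thm:plain} is the relevant bound, and it does not match
Theorem~\ref{thm:lower}.

\subsection{Time}

The predictor sums over all consistent answers, and we know no efficient way
to compute it. The theorems determine how many verdicts are needed. They do
not yet give a practical tool, and we report no implementation.

\subsection{Large Answers and Other Constraints}

Theorem~\ref{thm:lower} concerns particular orders with $n$ of the same order
as $N$. Other orders may be cheaper. When $N$ exceeds $n^2$, the bound of
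order $Nn$ is smaller than ours, and we do not determine the worst case over
all orders in that range. We also leave open implications with several
premises. They lie between B1 and the arbitrary constraints of
Remark~\ref{rem:quadratic}, for which a quadratic cost is unavoidable.

\section{Related Work}
\label{sec:related}

\subsection{Weakest Trust and Threat Models}

The closest work is that of Mittal and Thakkar \cite{mt}, from which we take
the problem, the measure $N$, either/or hypotheses, and the encoding of set
families as protocols. Their bound of $N$ calls is compatible with
Theorem~\ref{thm:lower}, because a minimal attack carries many bits and a
verdict carries one. Basin and Cremers \cite{basincremers}, Girol et al.\
\cite{girol}, and Cheval et al.\ \cite{cheval} analyse protocols across
ordered families of threat models. Their concern is the analysis of particular
protocols, whereas ours is the worst-case number of calls.

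\subsection{Identifying Monotone Predicates}

On the Boolean lattice, Gainanov \cite{gainanov} and Gunopulos et al.\
\cite{gunopulos} identify a monotone predicate by moving each newly found
point to the boundary, at a cost of up to $n$ queries per point. Kurz
\cite{kurz} studies the ratio between the number of queries and $N$ in the
same setting. Ehlers \cite{ehlers} treats products of chains and spends one
binary search per coordinate of each minimal point. Bend\'ik et al.\
\cite{bendik} search along chains of undecided sets when enumerating minimal
unsatisfiable subsets. In the terms of Angluin \cite{angluin}, a plain query is
a membership query, and an either/or query is a subset query without a
counterexample.

For distributive lattices, Defrain, Nourine, and Uno \cite{defrain} and
Elbassioni \cite{elbassioni} study the time needed to pass between the minimal
true points and the maximal false points. Elbassioni shows that
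quasi-polynomial time suffices. That question is separate from the number of
oracle calls studied here.

\subsection{The Exponent $3/2$}

The same exponent appears in Kleitman and Winston's bound on the number of
lattices with a given number of elements \cite{kleitman}. In
Theorem~\ref{thm:count}, the lattice is fixed and may be exponentially large,
and the objects counted are its upward closed subsets. A closer precedent
concerns orientations. The set $\Omega$ of Section~\ref{sec:lower} can be read
as an orientation of a bipartite graph, and its answer stays small because no
directed 4-cycle occurs. Kozma and Moran \cite{kozma} bound the number of
orientations that avoid a fixed digraph by the number of subgraphs that avoid
its underlying graph. This limits what that particular construction can give.
Theorem~\ref{thm:count} applies to every answer over every finite order.

\section{Conclusion}

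When assumptions imply one another along a partial order, an answer of size
$N$ holds at most $\Ot(N^{3/2})$ bits of information, and for some orders it
holds $\Omega(N^{3/2})$. A verifier that accepts one either/or clause yields
the whole answer in $\Ot(N^{3/2})$ calls. With conjunctive calls and $n\le N$,
the expected cost is $\Ot(N^{7/4})$. The main open questions are whether
conjunctive calls can reach the exponent $3/2$, and whether either bound can
be met in quasi-polynomial time.

Assumptions that fall in battalions make the list of attacks shorter without
making it equally cheap to find. In verdicts, the difference is at most about
$\sqrt N$ for each entry of the answer, and a finite plane shows that it can
be that large.

\end{document}
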